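# One Recursion for Many Models: Sharp Risk Trajectories and Consistency Thresholds for Iterative Training on Contaminated Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is refitted repeatedly, each time on $n_t$ samples of which an expected share $\alpha_t$ is fresh and the rest comes from the previous fit. Bakshi and Chakraborty (2026) showed that, for a single categorical distribution, the risk is proportional to an explicit sequence $r_t$. We prove that the same sequence governs maximum likelihood in every regular parametric model with a benign likelihood landscape, including autoregressive softmax language models with arbitrary fixed embeddings. The bounds are two-sided, hold at every round of every schedule, and identify the leading constant. They yield a necessary and sufficient condition for consistency.

For a vanishing real share and a nondegenerate landscape, this condition characterizes consistency exactly when the population loss has no spurious local minimum. When there is one, as in some Gaussian mixtures, every power-law schedule fails even with exact global optimization. Consistency returns if the amount of fresh data per round grows logarithmically, and we find the critical constant.

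## 1. Introduction

Training corpora increasingly contain the output of earlier generative models. Repeated training on such output can degrade a model, which is known as *model collapse* (Shumailov et al., 2024). Fresh human data counteracts the degradation, and one would like to know exactly how much is needed.

Bakshi and Chakraborty (2026) studied this question for next-token prediction at one fixed context, where the estimator is a vector of empirical frequencies. Their Theorem 3.1 states that

$$\mathbb E\|\hat\theta_t-\theta^*\|_2^2=(1-\|\theta^*\|_2^2)\,r_t,\qquad r_t=\frac1{n_t}+\Big(1-\frac1{n_t}\Big)(1-\alpha_t)^2r_{t-1},\quad r_0=\frac1{n_0}.\tag{1}$$

They deduce that $\sum\alpha_t=\infty$ and $\sum1/n_t<\infty$ suffice for consistency. Their simulations suggest similar behavior for logistic regression, Gaussian mixtures and richer language models.

The proof of (1) uses the linearity of empirical frequencies. In other models the mixture lies outside the model class, the estimator is biased, and the iterates can travel far from the truth. These effects compound over an unbounded number of rounds. Our contributions are as follows.

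- **The whole trajectory.** For regular models with a benign landscape, the risk lies between two constant multiples of $r_t$, uniformly over rounds and schedules. The Kullback–Leibler risk in dimension $d$ is $\frac d2r_t$ plus a controlled remainder.
- **Which models obey the criterion.** For $\alpha_t\to0$ and nondegenerate landscapes, consistency is equivalent to $r_t\to0$ precisely when there is no spurious local minimum. Saddle points and misspecification are allowed.
- **A threshold for the other models.** With spurious minima, too much fresh data destroys consistency. The transition occurs at $n_t\alpha_t\sim\gamma_c\log t$, with $\gamma_c$ explicit.

Section 2 gives the setting and reviews earlier work. Section 3 contains the trajectory theorem, and Section 4 treats general landscapes. Proofs are in the appendices.

## 2. Theoretical Setup

**Mixture modeling.** Let $P^*$ be the true distribution and $\{P_\theta:\theta\in\Theta\}$ the model, with densities $p_\theta$ relative to a measure $\mu$. Write $l_\theta=\log p_\theta$ and $Pf=\int f\,dP$.

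A *schedule* is a deterministic sequence of weights $\alpha_t\in[0,1]$ and sample sizes $n_t\ge1$, with $\alpha_0=1$. Given the past, round $t$ draws $n_t$ i.i.d. samples from

$$\alpha_tP^*+(1-\alpha_t)P_{\hat\theta_{t-1}}.$$

The estimate $\hat\theta_t$ is a measurable global maximizer of their likelihood over $\Theta$. The learner knows neither $\alpha_t$ nor the source of any sample.

**Assumption 2.1 (regularity, assumed throughout).**

1. $\Theta=\{\psi\le0\}\subset\mathbb R^d$ is compact and convex with nonempty interior. The function $\psi$ is smooth, with $\nabla\psi\ne0$ on $\partial\Theta=\{\psi=0\}$.
2. On a neighborhood $O$ of $\Theta$, the densities are positive and $l_\theta$ is $C^4$ in $\theta$. Its derivatives of orders one to four are bounded by a function $M\ge1$ with $\int M^k\sup_{\theta\in O}p_\theta\,d\mu+P^*M^k<\infty$ for every $k$.
3. On $\Theta$, the map $\theta\mapsto P_\theta$ is injective and the Fisher information $I(\theta)$ is positive definite.
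4. The population log loss under $P^*$ has a unique minimizer $\theta^*$, which is interior.

The excess loss is $L(\theta)=P^*(l_{\theta^*}-l_\theta)$. A point $\theta$ is *stationary* if $\nabla L(\theta)\cdot(\eta-\theta)\ge0$ for all $\eta\in\Theta$. Training is *consistent* if $\hat\theta_t\to\theta^*$ in probability.

**Related Work.** The closest result is (1). With fresh data at each round, He, Xu and Cheng (2025) compute limiting errors for constant weights and sample sizes, exactly for Gaussians and asymptotically for generalized linear models. Hardt (2026) allows varying weights, at the population level and with unrestricted next-token probabilities. Bertrand et al. (2024) prove local stability of likelihood retraining when the real share is large enough. Our results are global and allow finite samples and a vanishing real share.

A separate line of work lets data accumulate. Dey and Donoho (2024) and Barzilai and Shamir (2025) treat parametric models without fresh data. With fresh data, Kanabar and Gastpar (2025) study discrete distributions and Amin et al. (2026) study means and classifiers. Wang, Niu and Li (2026) give upper rates at a fixed real share, and Turgeman and Tirer (2026) give a sharp consistency criterion for Gaussians. We know of no earlier two-sided bound for general models and arbitrary schedules.

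Several techniques are adapted from other fields:

- The population update is approximately a natural-gradient step (Amari, 1998).
- Boundary-corrected and time-corrected test functions are standard for reflected diffusions and stochastic approximation (Lions and Sznitman, 1984; Kushner and Yin, 2003).
- Avoidance of saddles goes back to Pemantle (1990) and Brandière and Duflo (1996). We borrow the comparison of two trajectories from Jin et al. (2017), because our noise can be arbitrarily small relative to the step size.
- Theorem 4.3 is a counterpart of the annealing threshold of Hajek (1988); see also Gelfand and Mitter (1991). Its proof uses the graph method of Freidlin and Wentzell (2012).

## 3. Iteratively Trained Parametric and Language Models

**Assumption 3.1 (benign landscape).** We have $P^*=P_{\theta^*}$, and

- (i) $\theta^*$ is the only stationary point;
- (ii) $P_\theta\nabla l_{\theta^*}\ne0$ for $\theta\neq\theta^*$.

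Both conditions hold if $\eta\mapsto\mathrm{KL}(P_\theta\|P_\eta)$ is strictly convex for each $\theta$. This covers minimal exponential families and logistic regression. Convexity is not otherwise required.

**Background on Language Models.** Let a document be a string of $N$ tokens from a finite vocabulary. Let $\varphi(c,k)$ be any fixed embedding of context $c$ and token $k$, such as one computed by a frozen transformer. Put

$$p_\theta(y)=\prod_{j=1}^N\frac{\exp\theta^\top\varphi(y_{<j},y_j)}{\sum_k\exp\theta^\top\varphi(y_{<j},k)} .$$

Take $\Theta$ to be a ball in the span of the differences $\varphi(c,k)-\varphi(c,k')$. The Hessian of $\eta\mapsto\mathrm{KL}(P_\theta\|P_\eta)$ is

$$\mathbb E_\theta\sum_j\operatorname{Cov}_{k\sim p_\eta(\cdot\mid Y_{<j})}\varphi(Y_{<j},k).$$

It is positive definite because every context has positive probability. Both assumptions therefore hold when $P^*=P_{\theta^*}$ with $\theta^*$ interior. In this model the contexts share parameters and are themselves generated by the previous model.

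**Iterative Training Process.** Put $\omega_t=(1-1/n_t)(1-\alpha_t)^2$, so that $\omega_0=0$, and define

$$r_t=\frac1{n_t}+\omega_tr_{t-1},\qquad e_t=\frac{\sqrt{r_t}}{n_t}+\omega_te_{t-1}.$$

Let $\ell$ be any $C^3$ loss with $\ell(\theta)\asymp|\theta-\theta^*|^2$ on $\Theta$, and set

$$R_t=\mathbb E\,\ell(\hat\theta_t),\qquad \sigma^2=\tfrac12\operatorname{tr}\big(I(\theta^*)^{-1}\nabla^2\ell(\theta^*)\big).$$

The loss $\mathrm{KL}(P^*\|P_\theta)$ has $\sigma^2=d/2$. Squared error has $\sigma^2=\operatorname{tr}I(\theta^*)^{-1}$.

**Theorem 3.2.** Under Assumption 3.1 there are constants $0<c\le C<\infty$, depending only on the model, $\theta^*$ and $\ell$, such that for every schedule and every $t\ge0$,

$$c\,r_t\le R_t\le C\,r_t\qquad\text{and}\qquad|R_t-\sigma^2r_t|\le Ce_t\le Cr_t\max_{s\le t}\sqrt{r_s}.$$

Thus the $t$-th model performs like a fit to $1/r_t$ clean samples. No minimum sample size, minimum real share or good initial fit is required.

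To describe when $r_t\to0$, divide the rounds into consecutive *blocks*, closing each block as soon as its weights $\alpha_t$ sum to at least one.

**Corollary 3.3.** Under Assumption 3.1:

1. Training is consistent if and only if
$$\sum_t\alpha_t=\infty\qquad\text{and}\qquad\sum_{t\in\text{block }k}\frac1{n_t}\to0\quad(k\to\infty).\tag{2}$$
2. If $\alpha_t\sim At^{-a}$ and $n_t\sim Bt^b$, with $A,B>0$ and $a,b\ge0$, training is consistent if and only if $a\le1$ and $b>a$. For $0<a<1$ and $b>a$,
$$\mathbb E\,\mathrm{KL}(P^*\|P_{\hat\theta_t})\sim\frac d{4n_t\alpha_t}.$$

**Remark 3.4.** For categorical distributions restricted to a smooth convex body in the open simplex, squared error gives $\sigma^2=1-\|\theta^*\|_2^2$, the constant in (1). The exact identity on the full simplex is special to that model. In general, even the risk at $t=0$ is not exactly proportional to $1/n_0$.

## 4. Importance of the Likelihood Landscape

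We now drop Assumption 3.1. In particular, $P^*$ need not belong to the model.

**Assumption 4.1 (nondegeneracy).** Every stationary point is interior, and $\nabla^2L$ is nonsingular there.

**Theorem 4.2.** Suppose that Assumption 4.1 holds and $\alpha_t\to0$. Then (2) is necessary for consistency. Moreover:

1. If $\theta^*$ is the only local minimum of $L$, then (2) is also sufficient.
2. If $L$ has another local minimum, training is inconsistent whenever $\sum_t\alpha_t^{1-k}n_t^{-k}<\infty$ for some integer $k\ge1$.

With $k=1$, part 2 covers every schedule with $\alpha_t\to0$ and $\sum1/n_t<\infty$. So the sufficient condition of Bakshi and Chakraborty *forces inconsistency* in these models. Taking $k$ large and using necessity, every schedule $\alpha_t\asymp t^{-a}$, $n_t\asymp t^b$ with $a>0$ fails.

The synthetic samples hold each fit close to its predecessor, so even global likelihood maximization acts as a local search. Leaving a bad basin then requires sampling noise, which large samples remove.

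To quantify this, let $H(z,z')$ be the least $h$ for which $z$ and $z'$ lie in one connected component of $\{L\le h\}$. Define the depth

$$D=\max_{z\text{ stationary}}\big[H(z,\theta^*)-L(z)\big].$$

It is positive when a spurious local minimum exists.

**Theorem 4.3.** Suppose that Assumption 4.1 holds, $D>0$, and $\nabla L^\top I^{-1}\nabla\psi>0$ on $\partial\Theta$. Let $\alpha_t\asymp t^{-a}$ with $0<a<1$, and let $n_t\alpha_t\sim\gamma\log t$ with $\gamma>0$. Then training is consistent if $\gamma<\gamma_c$ and inconsistent if $\gamma>\gamma_c$, where

$$\gamma_c=\frac{1-a}{2D}.$$

**Example 4.4 (a Gaussian mixture).** Let $P_\theta=wN(\theta,1)+(1-w)N(-\theta,1)$ on $\Theta=[-R,R]$, with $P^*=P_{\theta^*}$ and $0<\theta^*<R$. Spurious optima of this family are known (Xu, Hsu and Maleki, 2018). For $w\ne\frac12$ the mean is $(2w-1)\theta$. This gives identifiability and, by the Cramér–Rao inequality, positive information.

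At $w=\frac12$, the function $L'(\theta)=\theta-\mathbb E[Y\tanh(\theta Y)]$ is odd and strictly convex on $(0,\infty)$, with $L''(0)=-(\theta^*)^2$. Its only zeros are therefore $0$ and $\pm\theta^*$, and they are simple.

By continuity, for $w\neq\frac12$ near $\frac12$, the loss has exactly three critical points, all nondegenerate, and $\pm L'(\pm R)>0$. Two of these points are minima. Theorem 4.2(2) and Theorem 4.3 thus apply to a well-specified one-parameter model.

## 5. Conclusion & Future Directions

The categorical recursion determines the risk of regular models with benign landscapes. With spurious minima and a vanishing real share, too much fresh data per round also prevents consistency.

Our constants are not explicit in the dimension. Models with singular Fisher information, including fully trained neural networks, are outside our assumptions. These cases and the critical case $\gamma=\gamma_c$ remain open.

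## Impact Statement

This work is theoretical. Its conclusions about sample sizes should not be applied to deployed systems without checking the assumptions.

## References

- Amari (1998). Natural gradient works efficiently in learning. *Neural Computation*.
- Amin, Bie, Kong, Syed and Vassilvitskii (2026). Learning from synthetic data: limitations of ERM. arXiv:2601.15468.
- Bakshi and Chakraborty (2026). From collapse to improvement: statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531.
- Barzilai and Shamir (2025). When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046.
- Bertrand, Bose, Duplessis, Jiralerspong and Gidel (2024). On the stability of iterative retraining of generative models on their own data. *ICLR*.
- Bertsekas and Tsitsiklis (1991). An analysis of stochastic shortest path problems. *Math. Oper. Res.*
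- Brandière and Duflo (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré*.
- Dey and Donoho (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. Preprint.
- Freidlin and Wentzell (2012). *Random Perturbations of Dynamical Systems*, 3rd ed.
- Gelfand and Mitter (1991). Simulated annealing type algorithms for multivariate optimization. *Algorithmica*.
- Hajek (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.*
- Hardt (2026). Retraining seeks stable signals. arXiv:2607.15623.
- He, Xu and Cheng (2025). Recursive learning without collapse: a weighting-based stabilization framework. arXiv:2502.18049.
- Jin, Ge, Netrapalli, Kakade and Jordan (2017). How to escape saddle points efficiently. *ICML*.
- Kanabar and Gastpar (2025). Model non-collapse: minimax bounds for recursive discrete distribution estimation. arXiv:2501.19273.
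- Kushner and Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications*.
- Lions and Sznitman (1984). Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.*
- Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*
- Shumailov et al. (2024). AI models collapse when trained on recursively generated data. *Nature*.
- Turgeman and Tirer (2026). Model collapse is avoidable even as real data vanishes. arXiv:2611.00259.
- Wang, Niu and Li (2026). Can generative artificial intelligence survive data contamination? arXiv:2602.16065.
- Xu, Hsu and Maleki (2018). Benefits of over-parameterization with EM. *NeurIPS*.

## Appendix A. Preliminary Results

Positive constants $c,C$ may change between occurrences. For gradients at $\theta$, write $\langle u,v\rangle=u^\top I(\theta)^{-1}v$, with norm $\|\cdot\|$. Put $\mathcal Tf=\frac12\operatorname{tr}(I^{-1}\nabla^2f)$. Call a $C^2$ function $f$ *outward* if $\langle\nabla f,\nabla\psi\rangle\ge0$ on $\partial\Theta$.

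By Assumption 2.1 and compactness,

$$K(\theta,\eta):=\mathrm{KL}(P_\theta\|P_\eta)\asymp|\theta-\eta|^2 .$$

Consider one round from state $\theta$, with weight $\alpha$ and sample size $n$. Let $Q=\alpha P^*+(1-\alpha)P_\theta$, let $Q_n$ be the empirical measure, and let $\theta^+$ be the new estimate. Let $\bar\theta$ be any minimizer of the population objective

$$\Phi(\eta)=\alpha L(\eta)+(1-\alpha)K(\theta,\eta).$$

Define

$$Z=\sup_{\eta\in\Theta}\big(|(Q_n-Q)\nabla l_\eta|+|(Q_n-Q)\nabla^2l_\eta|\big).$$

The Sobolev embedding $W^{1,k}\subset C^0$ for $k>d$, Fubini's theorem and the Marcinkiewicz–Zygmund inequality give $\mathbb EZ^k\le C_kn^{-k/2}$. This holds for all $k$, uniformly in $(\alpha,\theta)$. Optimality of $\theta^+$ and convexity of $\Theta$ give

$$\Phi(\theta^+)-\Phi(\eta)\le Z|\theta^+-\eta|\qquad(\eta\in\Theta).\tag{3}$$

**Lemma A.1 (one round).**

(a) Put $S=Q_n\nabla l_\theta$, so that $\mathbb ES=-\alpha\nabla L(\theta)$. Then $|\theta^+-\theta|\le C(\alpha+Z)$ and

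$$\theta^+-\theta=I(\theta^+)^{-1}\big(S-\nu\nabla\psi(\theta^+)\big)+O((\alpha+Z)^2),\tag{4}$$

where $\nu\ge0$ vanishes unless $\theta^+\in\partial\Theta$. The same holds for $\bar\theta$ with $Z=0$ and $S=-\alpha\nabla L(\theta)$. For outward $f$,

$$f(\theta^+)-f(\theta)\le\langle\nabla f(\theta),S\rangle+C_f(\alpha+Z)^2.\tag{5}$$

(b) Fix an interior point $z$, and suppose $\varepsilon=\int M^2|dQ-dP_z|$ is small enough. Then $\bar\theta$ is unique and $|\bar\theta-z|\le C\varepsilon$. The error $\xi=\theta^+-\bar\theta$ satisfies

$$|\xi|\le CZ,\qquad|\mathbb E\xi|\le C/n,\qquad n\,\mathbb E\xi\xi^\top=I(z)^{-1}+O(\varepsilon+n^{-1/2}).$$

If $f$ has a Lipschitz Hessian and $\nabla f(z)=0$, then

$$\mathbb Ef(\theta^+)=f(\bar\theta)+\frac{\mathcal Tf(z)+O(\varepsilon+n^{-1/2})}n.\tag{6}$$

(c) For fixed $n$, the quantity $\mathbb E|\theta^+-\theta^*|^2$ is bounded away from zero over $\theta\in\Theta$ and $\alpha\le\frac12$. If $P^*=P_{\theta^*}$, this holds over all $\alpha$.

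*Proof.* (a) For $\alpha\le\frac12$, the first bound follows from (3) with $\eta=\theta$. For larger $\alpha$ it is trivial.

The optimality condition is $Q_n\nabla l_{\theta^+}=\nu\nabla\psi(\theta^+)$. On the segment from $\theta$ to $\theta^+$ we have $Q_n\nabla^2l=-I(\theta^+)+O(\alpha+Z)$. Integrating along the segment gives (4).

For (5), expand $f$ around $\theta^+$, insert (4), and drop the nonpositive term containing $\nu$. Since $|S|\le C(\alpha+Z)$, replacing $I^{-1}\nabla f$ at $\theta^+$ by its value at $\theta$ costs $O((\alpha+Z)^2)$.

(b) The gradient and Hessian of $\Phi-K(z,\cdot)$ are $O(\varepsilon)$. Hence $|\bar\theta-z|\le C\varepsilon$, the function $\Phi$ is uniformly convex on a fixed ball around $z$, and $\Phi-\Phi(z)\ge c$ outside that ball. It follows that $\Phi(\eta)-\Phi(\bar\theta)\ge c|\eta-\bar\theta|^2$ on $\Theta$, and (3) gives $|\xi|\le CZ$.

If $\theta^+$ is interior, expanding the score equation gives

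$$\xi=\nabla^2\Phi(\bar\theta)^{-1}Q_n\nabla l_{\bar\theta}+O(Z^2).$$

If $\theta^+\in\partial\Theta$, then $Z\ge c$ and the same formula holds trivially. The leading term is centered, with covariance $(I(z)^{-1}+O(\varepsilon))/n$. The moment bounds follow, and Taylor expansion at $\bar\theta$ gives (6).

(c) We have $|Q_n\nabla l_{\theta^*}|\le C(Q_nM)|\theta^+-\theta^*|$. For interior $\theta^+$ this follows from the score equation, and otherwise from $|\theta^+-\theta^*|\ge c$. The mean of the bounded variable $|Q_n\nabla l_{\theta^*}|/Q_nM$ is continuous in $(\alpha,\theta)$. It is positive because $P_{\theta^*}\ll Q$ and $I(\theta^*)\succ0$. Compactness finishes the proof. ∎

**Lemma A.2 (boundary correction).** Suppose no stationary point lies on $\partial\Theta$. There is a $C^3$ function $V\ge L$ such that:

- $V=L$ near the stationary points;
- $\langle\nabla V,\nabla L\rangle>0$ at every nonstationary point;
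- $\langle\nabla V,\nabla\psi\rangle>0$ on $\partial\Theta$.

*Proof.* On some collar $\{-\epsilon_0\le\psi\le0\}$, the vectors $\nabla L$ and $\nabla\psi$ are nonzero and do not point in opposite directions. Put

$$\kappa=\|\nabla L\|/\|\nabla\psi\|,\qquad\zeta=\nabla L+\kappa\nabla\psi.$$

Then $\langle\zeta,\nabla L\rangle\ge c$ and $\langle\zeta,\nabla\psi\rangle\ge c$ on the collar.

For $\epsilon\le\epsilon_0/2$, choose a smooth $\chi$ vanishing on $(-\infty,-\epsilon]$, with $0\le\chi'\le1$ and $\chi'(0)=1$. Set $V=L+\kappa\chi(\psi)$. On the collar,

$$\nabla V=(1-\chi')\nabla L+\chi'\zeta+O(\epsilon),$$

so every sufficiently small $\epsilon$ works. ∎

**Lemma A.3 (schedules).** The following are equivalent:

- (i) $r_t\to0$;
- (ii) condition (2);
- (iii) some nonnegative sequence $f_t\to0$ satisfies $f_t\ge(1-C\alpha_t)f_{t-1}+c/n_t$ for all large $t$, with constants $c,C>0$.

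*Proof.* The inequality $r_t\ge(1-2\alpha_t)r_{t-1}+(1-r_{t-1})/n_t$ shows that (i) implies (iii).

Assume (iii). If $\sum\alpha_t<\infty$, then for large $s$ we have $f_t\ge(c/n_s)\prod_{u>s}(1-C\alpha_u)>0$ for all $t\geq s$, a contradiction. Each block has total weight at most two, so summing (iii) over a block gives the rest of (2).

Assume (2), and let $m_j$ be the sum of $1/n_t$ over block $j$. For $t$ in block $k$, unrolling the recursion gives $r_t\le\sum_{j\le k}m_je^{-2(k-j-1)}\to0$. ∎

## Appendix B. Proofs for Section 3

### Proof of Theorem 3.2

We construct functions $W_-\le\ell\le W_+$ that satisfy the categorical recursion as opposite inequalities on all of $\Theta$. Write $v=\theta-\theta^*$ and $x=|v|$.

**Step 1: the population update.** The gradient of $K(\theta,\cdot)-L$ is $O(x)$ on $\Theta$. Comparing $\Phi(\bar\theta)$ with $\Phi(\theta)$ and with $\Phi(\theta^*)$ therefore gives

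$$|\bar\theta-\theta|\le C\alpha x,\qquad|\bar\theta-\theta^*|\le C(1-\alpha)x.\tag{7}$$

We claim that

$$e^{-C\alpha x}(1-\alpha)^2\ell(\theta)\le\ell(\bar\theta)\le e^{C\alpha x}(1-\alpha)^2\ell(\theta).\tag{8}$$

For small $x$, the point $\bar\theta$ is interior. Insert $\nabla_\eta K(u,\eta)=I(\eta)(\eta-u)+O(|\eta-u|^2)$ into $\nabla\Phi(\bar\theta)=0$ and use (7). This gives

$$\bar\theta-\theta^*=(1-\alpha)v+O(\alpha(1-\alpha)x^2).$$

By Taylor's integral formula, $s\mapsto s^{-2}\ell(\theta^*+sv)$ is $Cx^3$-Lipschitz on $(0,1]$. Hence $\ell(\bar\theta)=(1-\alpha)^2[\ell(\theta)+O(\alpha x^3)]$, which proves (8) for small $x$.

Now let $x$ be bounded below. For small $\alpha$, the first bound in (7) proves (8). For $\alpha$ bounded below, it suffices to show $|\bar\theta-\theta^*|\asymp1-\alpha$. The upper bound is in (7). The lower bound is trivial if $\bar\theta\in\partial\Theta$. Otherwise Assumption 3.1(ii) gives

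$$C|\bar\theta-\theta^*|\ge|\nabla\Phi(\theta^*)|=(1-\alpha)|P_\theta\nabla l_{\theta^*}|\ge c(1-\alpha).$$

**Step 2: descent for every $\alpha$.** For each $\theta$ there is a vector $w$ with $\theta+w\in\Theta$, $|w|\le Cx$ and $\nabla L(\theta)\cdot w\le-cx^2$. Near $\theta^*$ take $w=-v$, and elsewhere use Assumption 3.1(i) and compactness. For $s\in[0,1]$,

$$\alpha L(\bar\theta)\le\Phi(\theta+sw)\le\alpha L(\theta)-c\alpha sx^2+Cs^2x^2.$$

Taking $s$ to be a small multiple of $\alpha$ yields $L(\bar\theta)\le L(\theta)-c\alpha x^2$. We claim that, for small enough $\epsilon$ in Lemma A.2,

$$V(\bar\theta)\le V(\theta)-c\alpha x^2.\tag{9}$$

This is immediate if $\psi(\bar\theta)\le-\epsilon$. Otherwise $\bar\theta$ lies in the collar, and $x\ge c$ by (7). The constants in the rest of this step do not depend on $\epsilon$.

For $\alpha$ below a small constant $\alpha'$, the segment from $\theta$ to $\bar\theta$ lies in the collar. The mean value theorem for $\chi$ gives $u\in[0,1]$ with

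$$V(\bar\theta)-V(\theta)=(1-u)[L(\bar\theta)-L(\theta)]+u\,\zeta(\bar\theta)\cdot(\bar\theta-\theta)+O(\epsilon\alpha+\alpha^2).$$

By (4) and the two inequalities for $\zeta$, we have $\zeta(\bar\theta)\cdot(\bar\theta-\theta)\le-c\alpha+C\alpha^2$. This proves (9) when $\alpha'$ and $\epsilon$ are small. For $\alpha>\alpha'$, use $0\le V-L\le C\epsilon$ and take $\epsilon$ small relative to $\alpha'$.

**Step 3: the comparison functions.** Put $U=\sqrt V$ and

$$W_\pm=\ell\,e^{\pm AU}.$$

Since $V\asymp x^2$, (9) gives $U(\bar\theta)\le U(\theta)-c\alpha x$. For a large constant $A$, (8) then implies

$$W_+(\bar\theta)\le e^{-\alpha x}(1-\alpha)^2W_+(\theta),\qquad W_-(\bar\theta)\ge e^{\alpha x}(1-\alpha)^2W_-(\theta).\tag{10}$$

With $z=\theta^*$, the quantity $\varepsilon$ in Lemma A.1(b) is $O((1-\alpha)x)$. Fix $\delta$ so that this lemma applies when $(1-\alpha)x\le\delta$.

We have $\nabla W_\pm=W_\pm(\nabla\log\ell\pm A\nabla U)$. By Lemma A.2, after enlarging $A$, the functions $W_+$ and $-W_-$ are outward and

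$$\pm\langle\nabla W_\pm,\nabla L\rangle\ge3W_\pm\quad\text{on }\{x\ge\delta\}.\tag{11}$$

Also $W_\pm\asymp x^2$. Near $\theta^*$, the derivatives of $W_\pm-\ell$ of order $j\le3$ are $O(x^{3-j})$. So $W_\pm$ have Lipschitz Hessians and $\mathcal TW_\pm(\theta^*)=\sigma^2$.

**Step 4: a global one-round inequality.** We show that, for all $\theta$, $\alpha$ and $n$,

$$\pm\Big[\mathbb EW_\pm(\theta^+)-(1-\alpha)^2W_\pm(\theta)-\frac{\sigma^2}n\Big]\le\frac Cn\big((1-\alpha)x+n^{-1/2}\big).\tag{12}$$

If $(1-\alpha)x\le\delta$, this follows from (6) and (10). If $(1-\alpha)x\ge\delta$, it suffices to prove

$$\pm[\mathbb EW_\pm(\theta^+)-(1-\alpha)^2W_\pm(\theta)]\le C/n.$$

For $\alpha$ below a small constant $\alpha''$, take expectations in (5) and use (11). The spare term $\alpha W_\pm(\theta)$ absorbs the $O(\alpha^2)$ error.

For larger $\alpha$, consider the compact set of triples $(\alpha,\theta,\eta)$ with

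$$\alpha\ge\alpha'',\qquad(1-\alpha)x\ge\delta,\qquad\pm[W_\pm(\eta)-(1-\alpha)^2W_\pm(\theta)]\ge0.$$

By (10), $\eta$ never minimizes $\Phi$ for a triple in this set. Hence $\Phi(\eta)-\min\Phi\ge c$ on it. By (3), the triple $(\alpha,\theta,\theta^+)$ belongs to the set only if $Z\ge c$, which has probability at most $C/n$. Since $W_\pm$ are bounded, (12) follows.

**Step 5: iteration.** Let $w_t^\pm=\mathbb EW_\pm(\hat\theta_t)$. Because $W_\pm\le Cx^2$, we may replace $(1-\alpha)^2$ by $(1-1/n)(1-\alpha)^2$ on the left of (12). In particular $w_t^+\le\omega_tw^+_{t-1}+C/n_t$, and so

$$R_t\le w_t^+\le Cr_t.$$

Since $r_{t-1}\le1$, we have $r_t\ge\max\{1/n_t,(1-\alpha_t)^2r_{t-1}\}$. By the upper bound just proved, the right side of (12) at round $t$ has mean at most $C\sqrt{r_t}/n_t$. Induction gives

$$\sigma^2r_t-Ce_t\le w_t^-\le R_t\le w_t^+\le\sigma^2r_t+Ce_t.$$

The bound $e_t\le r_t\max_{s\le t}\sqrt{r_s}$ also follows by induction.

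For the lower bound, use $C(1-\alpha)x\le\sigma^2/4+C'(1-\alpha)^2W_-(\theta)$ in (12). There are then constants $B\ge1$ and $n_*\ge B$ such that, for $n_t\ge n_*$,

$$w_t^-\ge(1-B/n_t)(1-\alpha_t)^2w^-_{t-1}+\frac{\sigma^2}{2n_t}.$$

This preserves the inequality $w_t^-\ge cr_t$ whenever $c(B+1)\le\sigma^2/2$. For $n_t<n_*$, Lemma A.1(c) gives $w_t^-\ge c\ge cr_t$ directly. Both cases cover $t=0$, because $\alpha_0=1$. ∎

### Proof of Corollary 3.3

Since $\Theta$ is bounded, consistency is equivalent to $R_t\to0$. Part 1 follows from Theorem 3.2 and Lemma A.3.

If $a>1$, then $\sum\alpha_t<\infty$. If $a\le1$, a block starting at $t$ has length of order $t^a$, so its sum in (2) has order $t^{a-b}$. This gives the criterion in part 2.

For $0<a<1$ and $b>a$, the sequence $u_t=2ABt^{b-a}r_t$ satisfies

$$u_t=\big(1-(2+o(1))\alpha_t\big)u_{t-1}+(2+o(1))\alpha_t,$$

so $u_t\to1$. The same rescaling of $e_t$ has forcing term $o(\alpha_t)$, so $e_t=o(r_t)$. Apply Theorem 3.2 with $\sigma^2=d/2$. ∎

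## Appendix C. Proofs for Section 4

There are finitely many stationary points. Let $\rho(\theta)$ be the distance to the nearest one.

Near a stationary point $z$ and for small $\alpha$, Lemma A.1(b) applies with $\varepsilon\le C(\alpha+\rho)$. By the implicit function theorem, $\bar\theta$ is a $C^2$ function of $(\alpha,\theta)$ there. Thus

$$\bar\theta=\theta+\alpha G(\alpha,\theta),\qquad G\in C^1,\quad G(\alpha,z)=0,\quad G(0,\cdot)=-I^{-1}\nabla L.\tag{13}$$

### C.1. Proof of Theorem 4.2

**Necessity.** Suppose training is consistent. Lemma A.1(c) forces $n_t\to\infty$.

Choose a smooth $f\asymp|\theta-\theta^*|^2$ that equals $|\theta-\theta^*|^2$ near $\theta^*$ and is constant near $\partial\Theta$. Use (6) and (13) near $\theta^*$, and (5) for $-f$ elsewhere. For small $\alpha$ and large $n$, this gives

$$\mathbb Ef(\theta^+)\ge f(\theta)+c/n-C(\alpha+1/n)f(\theta).$$

Since $\mathbb Ef(\hat\theta_t)\to0$, condition (iii) of Lemma A.3 holds.

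**Part 2.** Let $m\ne\theta^*$ be a local minimum, and use linear coordinates with $I(m)=\mathrm{Id}$. On a small ball of radius $\delta$ around $m$, (13) gives $|\bar\theta-m|\le(1-c\alpha)\rho$, where $\rho=|\theta-m|$. Taylor expansion, Lemma A.1(b) and Young's inequality yield

$$\mathbb E|\theta^+-m|^{2k}\le(1-c\alpha)\rho^{2k}+C(\rho^{2k-2}/n+n^{-k})\le\rho^{2k}+C\alpha^{1-k}n^{-k}.$$

Suppose $|\hat\theta_s-m|\le\delta/2$. By optional stopping, the probability of ever leaving the ball is at most

$$4^{-k}+C\delta^{-2k}\sum_{t>s}\alpha_t^{1-k}n_t^{-k},$$

which is less than one for large $s$.

The summability hypothesis forces $n_s\to\infty$. By Lemma A.1(a), a fit to $n_s$ samples from $P_m$ lies within $\delta/2$ of $m$ with positive probability for large $s$. Since $P_m\ll Q$ whenever $\alpha<1$, the same is true of $\hat\theta_s$. With positive probability, the iterates therefore stay near $m$ forever.

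**Part 1.** Assume $r_t\to0$, so that $n_t\to\infty$ and $\sum\alpha_t=\infty$. Call the stationary points other than $\theta^*$ *saddles*.

*Step 1: a Lyapunov function that noise decreases at saddles.* At a saddle $z$, choose linear coordinates $(u,v)$ centered at $z$, with $I(z)=\mathrm{Id}$ and

$$L=L(z)+q_+(u)-q_-(v)+O(\rho^3).$$

Here $q_\pm$ are positive definite quadratic forms and $\dim v\ge1$. Choose $\gamma_0\in(0,1)$ so that $J=q_--\gamma_0q_+$ has positive trace.

Take smooth compactly supported functions $h_1,h_2$ on $[0,\infty)$ such that:

- $h_1(0)=0$ and $h_1'\le h_1'(0)=1-\gamma_0$;
- $0\le h_2\le1$, and $h_2=1$ near zero;
- $\sup|h_1|\sup|h_2'|\le\frac12$.

Near $z$, subtract $\epsilon h_1(q_+/\epsilon)h_2(q_-/\epsilon)$ from the function $V$ of Lemma A.2. The new gradient is

$$(1-h_1'h_2)\nabla q_+-(1+h_1h_2')\nabla q_-+O(\rho^2).$$

Both coefficients lie between positive constants independent of $\epsilon$, and the new quadratic part at $z$ is $-J$. Doing this at each saddle with small $\epsilon$ gives an outward function $\tilde V\asymp|\theta-\theta^*|^2$ with

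$$\langle\nabla\tilde V,\nabla L\rangle\ge c\rho^2,\qquad\mathcal T\tilde V<0\text{ at every saddle}.$$

By (13), $\tilde V(\bar\theta)\le\tilde V(\theta)-c\alpha\rho^2$ near the stationary points when $\alpha$ is small.

Put $\Psi=\tilde V^2$, so that $\mathcal T\Psi\le-c\Psi$ at every stationary point. Also fix a smooth $g\asymp\rho^2$ that is constant near $\partial\Theta$. Apply (6) near the stationary points and (5) elsewhere. For small $\alpha$ we obtain

$$\mathbb E\tilde V(\theta^+)-\tilde V(\theta)\le-c\alpha g+C/n,\qquad|\mathbb Eg(\theta^+)-g(\theta)|\le C(\alpha g+1/n),\tag{14}$$

$$\mathbb E\Psi(\theta^+)-\Psi(\theta)\le-c\alpha g^2+\frac{-c\Psi+C(\sqrt g+\alpha+n^{-1/2})}n.\tag{15}$$

*Step 2: the case $\sum1/n_t=\infty$.* Let $\Psi_t$ and $g_t$ be the means of $\Psi(\hat\theta_t)$ and $g(\hat\theta_t)$. Fix $\eta>0$. By (15), there is a constant $B$ such that, for large $t$,

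$$\Psi_t-\Psi_{t-1}\le-c\alpha_tg_{t-1}^2+(\eta-c\Psi_{t-1}+Bg_{t-1})/n_t.$$

The recursion for $r_t$ and (14) give

$$r_tg_t-r_{t-1}g_{t-1}\ge g_{t-1}/n_t-C\alpha_tr_{t-1}g_{t-1}-o(1/n_t),$$

$$r_t^2-r_{t-1}^2\le-\alpha_tr_{t-1}^2+o(1/n_t).$$

Choose $B'$ so that $-cg^2+CBrg-B'r^2\le0$ for all real $g,r$. Then $\Xi_t=\Psi_t-Br_tg_t+B'r_t^2$ equals $\Psi_t+o(1)$ and eventually satisfies

$$\Xi_t\le(1-c/n_t)\Xi_{t-1}+2\eta/n_t.$$

Hence $\limsup\Psi_t\le2\eta/c$. Since $\eta$ is arbitrary, training is consistent.

*Step 3: the case $\sum1/n_t<\infty$.* The first inequality in (14) gives $\sum\alpha_t\mathbb Eg(\hat\theta_{t-1})<\infty$. By the second, the conditional drifts of the bounded process $g(\hat\theta_t)$ are summable in $L^1$. So this process converges almost surely, and its limit is zero because $\sum\alpha_t=\infty$.

Also $\sum\mathbb EZ_t^2<\infty$, so $|\hat\theta_t-\hat\theta_{t-1}|\to0$ almost surely. From any starting time and state, the chain therefore converges almost surely to a single stationary point. It remains to exclude saddles.

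Fix a saddle $z$, the coordinates of Step 1, and a small closed ball $\mathcal B$ around $z$. Start two independent copies from the same point of $\mathcal B$ at a large time $s$. Let $X_t$ be their difference, and let $T_{\mathcal B}$ be the first time either leaves $\mathcal B$. For $s<t\le T_{\mathcal B}$, (13) gives

$$X_t=(\mathrm{Id}+\alpha_tA_t)X_{t-1}+\xi_t-\xi_t'.$$

Here $A_t$ is predictable and within $\epsilon$ of $A=-\nabla^2L(z)$. We can make $\epsilon$ arbitrarily small by shrinking $\mathcal B$ and increasing $s$. Put

$$v_s=\sum_{t>s}1/n_t,\qquad N_t=\sum_{s<u\le t\wedge T_{\mathcal B}}(\xi_u-\xi_u'),\qquad N^*=\sup_t|N_t|.$$

Lemma A.1(b) and Burkholder's inequality give $\mathbb E(N^*)^4\le Cv_s^2$. We first show that

$$\sup_t|X_t|\le CN^*\quad\text{on }\{T_{\mathcal B}=\infty\}.\tag{16}$$

On this event $Y=X-N$ is bounded, starts at zero, and satisfies

$$Y_t=(\mathrm{Id}+\alpha_tA)Y_{t-1}+\alpha_tE_t,\qquad|E_t|\le E^*:=\epsilon\sup|Y|+CN^*.$$

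In an eigendirection of $A$ with eigenvalue $\lambda<0$, induction bounds the coordinate by $E^*/|\lambda|$. If $\lambda>0$, any excess over $E^*/\lambda$ would grow by the factors $1+\alpha_t\lambda$ and become unbounded. Thus $\sup|Y|\le CE^*$, which gives (16) for small $\epsilon$.

Next, $\nabla J(X)\cdot AX\ge c|X|^2$, so $J((\mathrm{Id}+\alpha_tA_t)X)\ge J(X)$. Since $J$ has positive trace and $\mathcal B$ is small, Lemma A.1(b) yields

$$\mathbb E[J(X_t)\mid\text{past}]\ge J(X_{t-1})+c/n_t\qquad(t\le T_{\mathcal B}).$$

For $\Lambda\ge1$, let $T$ be the minimum of $T_{\mathcal B}$ and the first time that $|X_t|^2>\Lambda v_s$. Put $p=\mathbb P(T<\infty)$. On $\{T=\infty\}$ both copies converge to $z$, so $J(X_t)\to0$. On $\{T<\infty\}$ we have $|X_T|\le2\sqrt{\Lambda v_s}+2N^*$. Optional stopping and Cauchy–Schwarz give

$$cv_s(1-p)\le\mathbb E[J(X_T);T<\infty]\le Cv_s(\Lambda p+\sqrt p).$$

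Hence $p\ge c/\Lambda$. By (16), also $p\le\mathbb P(T_{\mathcal B}<\infty)+C/\Lambda^2$.

Fixing a large $\Lambda$, we conclude that a single copy leaves $\mathcal B$ with probability bounded below, uniformly in its starting point and in large $s$. By Lévy's zero–one law, eventually remaining in $\mathcal B$ has probability zero. The limit is therefore $\theta^*$. ∎

### C.2. Proof of Theorem 4.3

Measure time by the *clock* $\tau_t=\sum_{s\le t}\alpha_s\asymp t^{1-a}$, and put $h_c=(1-a)/(2\gamma)$. We must prove consistency if $D<h_c$ and inconsistency if $D>h_c$.

For large $\tau$, set $\beta=(\log\tau)/h_c$. On rounds with clock in $[\tau/2,3\tau]$, we have $2n_t\alpha_t\sim\beta$, and $n_t$ lies between two positive powers of $\tau$.

We choose constants $\epsilon,\delta,T,T'$ in that order and then let $\tau\to\infty$. Constants multiplying $\epsilon$ depend only on the model and $P^*$.

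**Step 1: an exponential supermartingale.** By the boundary hypothesis, $L$ is outward. Let $Y$ be the right side of (5) for $f=L$. Since $\alpha\sim\beta/(2n)$,

$$\mathbb EY=-\alpha\|\nabla L\|^2+O(1/n),\quad\mathbb EY^2=\|\nabla L\|^2/n+O(n^{-3/2}),\quad\mathbb E|Y|^3=O(n^{-3/2}).$$

Put $\lambda=(1-\epsilon)\beta$. On $\{Z\le n^{-1/4}\}$ we have $|\lambda Y|\le1$, and we use $e^y\le1+y+y^2/2+|y|^3$. The complement has probability smaller than every power of $1/n$, while $e^{\lambda(L(\theta^+)-L(\theta))}\le n^C$. Consequently,

$$\mathbb Ee^{\lambda(L(\theta^+)-L(\theta))}\le\exp\big\{\alpha\big(C-\tfrac\epsilon2\lambda\|\nabla L(\theta)\|^2\big)\big\}.\tag{17}$$

The maximal inequality now gives, for any fixed clock duration $T_0$,

$$\mathbb P(L\text{ rises by }h\text{ above its starting value within duration }T_0)\le e^{CT_0-\lambda h}.\tag{18}$$

**Step 2: a finite sequence of labels.** Around each stationary point $z$, take a ball $B_z$ of radius $\delta$ on which $|L-L(z)|\le\epsilon$. The balls are disjoint and interior.

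Make a first *observation* when the chain enters one of these balls. After each observation, wait for clock duration $T\ge1$, and then observe at the first round spent in a ball. The *label* of an observation is the center of its ball.

Call an observation *overdue* if it takes longer than $T'$. Outside the balls, $\|\nabla L\|$ is bounded below. By (17), the conditional probability of being overdue is at most

$$\exp\{\lambda\max L+CT'-c\lambda(T'-T-3)\},$$

where $c$ depends on $\epsilon$ and $\delta$. We choose $T'$ to make this at most $\tau^{-10}$.

Write $z\sim z'$ if a complete orbit of $\dot\phi=-I^{-1}\nabla L(\phi)$ joins the two points, in either direction. Such orbits are interior because the flow points strictly inward at the boundary.

Consider an observation labeled $z$ with clock in $[\tau/2,2\tau]$. Let $p(z,z')$ be the conditional probability that the next observation is not overdue and has label $z'\ne z$. We claim that

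$$\begin{aligned}p(z,z')&\le e^{-\beta[H(z,z')-L(z)-C\epsilon]},\\ p(z,z')&\ge e^{-\beta[\max\{L(z),L(z')\}-L(z)+C\epsilon]}\quad\text{if }z\sim z'.\end{aligned}\tag{19}$$

For the upper bound, the polygon through $z$, the iterates and $z'$ must reach level $H(z,z')$. By Lemma A.1(a), all steps are shorter than $\epsilon$, except with probability smaller than every power of $1/\tau$. Some iterate then has $L\ge H(z,z')-C\epsilon$, and (18) applies.

For the lower bound, build a path $\phi$ from the current point as follows. Move to the connecting orbit along a short segment, follow the orbit forward or backward, move to $z'$ along another short segment, and rest there. For large $T$, the path rests at $z'$ on $[T,T+1]$.

Put $u=\dot\phi+I^{-1}\nabla L(\phi)$. Forward motion along the orbit has $u=0$, and backward motion has $u=2I^{-1}\nabla L$. The two segments, each traversed in unit time, have $u=O(\delta)$. For small $\delta$, therefore,

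$$\tfrac14\int u^\top I(\phi)u\le(L(z')-L(z))_++\epsilon.$$

Define a modified law $\mathbb P'$ over this clock interval. While the chain stays within a small distance $\eta<\delta$ of $\phi$, generate each round's data as if the previous parameter were shifted by the integral of $u$ over that round.

By (4), each increment is this shift, minus $\alpha_tI^{-1}\nabla L$, plus a martingale difference of variance $O(1/n_t)$, plus $O((\alpha_t+Z_t)^2)$. The boundary term is absorbed in the remainder, since reaching $\partial\Theta$ requires $Z_t\ge c$. Over the interval, $\sum(\alpha_t^2+1/n_t)\to0$. Doob's and Gronwall's inequalities show that the event $E$ of staying within $\eta$ of $\phi$ has $\mathbb P'(E)\to1$.

The chain rule and convexity of relative entropy give

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le(1+O(\eta)+o(1))\,\frac\beta4\int u^\top I(\phi)u .$$

On $E$ the next label is $z'$. For small $\eta$, the inequality $\log\mathbb P(E)\ge-[\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2]/\mathbb P'(E)$ completes the proof of (19).

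**Step 3: escape probabilities.** We first show that stationary points in one component of $\{L\le h\}$ are joined by a $\sim$-chain within that component. Group these points into classes under such chains. Color each point of the component by the class of the limit of its forward orbit.

Each color is closed. To see this, let $x_j\to x$, where every $x_j$ flows to $z'$ and $x$ flows to $z\ne z'$. The orbits of $x_j$ come arbitrarily close to $z$ and then leave a fixed small ball around it. Their exit points accumulate at a point whose backward orbit tends to $z$. That point flows to some $z_1\sim z$ with smaller loss. Repeating the argument finitely often reaches $z'$. Since the component is connected, there is only one color.

Give the edge $z\sim z'$ weight $\max\{L(z),L(z')\}$. At every weight threshold, this graph has the same components as the complete graph with weights $H$. In particular, it is connected.

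Let $p$ be any fixed stochastic matrix satisfying (19). Let $\operatorname{esc}(z,z')$ be the probability of reaching $z'$ from $z$ before returning to $z$. For a set $R$ of labels, let $w(R)$ be the determinant of $\mathrm{Id}-p$ with the rows and columns in $R$ deleted. Cramer's rule gives

$$\operatorname{esc}(z,z')=w(\{z'\})/w(\{z,z'\}).$$

By the matrix-tree theorem, $w(R)$ is the sum, over spanning forests directed toward $R$, of the products of their transition probabilities. In either of our two graphs, Kruskal's algorithm shows that the least weight of such a forest is

$$F(R)=\int_0^\infty\#\{\text{components at threshold }h\text{ that miss }R\}\,dh.$$

Thus (19) gives $w(R)=\exp\{\beta[\sum_{v\notin R}L(v)-F(R)+O(\epsilon)]\}$. Since $F(\{z'\})-F(\{z,z'\})=H(z,z')$,

$$\operatorname{esc}(z,z')=\tau^{-[H(z,z')-L(z)+O(\epsilon)]/h_c}.\tag{20}$$

The actual labels are not Markov, but the same bounds apply to them. Repeat the current label at the first overdue observation. After that event, or after clock $2\tau$, continue the labels using any fixed matrix satisfying (19). Each conditional transition row then lies in the polytope defined by (19).

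In a finite Markov decision problem where every policy reaches the target set, extreme hitting probabilities are attained by stationary policies (Bertsekas and Tsitsiklis, 1991). Take the vertices of these polytopes as actions. Then (20) holds conditionally on any history. By geometric domination, from any history,

$$\mathbb E\,\#\{\text{visits to }z\text{ before }z'\}\le\tau^{[H(z,z')-L(z)+C\epsilon]/h_c}.\tag{21}$$

**Step 4: consistency when $D<h_c$.** Fix a large $t$, put $\tau=\tau_t$, and start observing at clock $\tau/2$. With probability $1-o(1)$, no observation begun by clock $\tau$ is overdue. By (21), for small $\epsilon$ the expected number of labels before $\theta^*$ is $o(\tau)$. So $\theta^*$ is observed before round $t$ with probability $1-o(1)$.

By (20) and (21), the expected number of other labels between two visits to $\theta^*$ is at most

$$\sum_{z\ne\theta^*}\tau^{-[L(z)-C\epsilon]/h_c}\le\tau^{-c}.$$

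Each clock interval $(\tau-k-1,\tau-k]$ contains at most one observation. Suppose it contains the last label $\theta^*$ up to round $t$, with $k\ge T'$. Then the next $\lfloor k/T'\rfloor$ labels differ from $\theta^*$. By Markov's inequality, these events have total probability $O(\tau^{-c}\log\tau)$.

With probability $1-o(1)$, the chain therefore visits $B_{\theta^*}$ during the last $T'+1$ clock units. Applying (18) from the first such visit gives $\mathbb P(L(\hat\theta_t)>2\epsilon)\to0$. Since $\epsilon$ can be arbitrarily small, training is consistent.

**Step 5: inconsistency when $D>h_c$.** Choose a stationary point $m$ with $h^*:=H(m,\theta^*)=L(m)+D$. Define the sets of labels

$$\mathcal C=\{z:H(z,m)<h^*\},\qquad\mathcal D=\{z\in\mathcal C:h^*-L(z)>h_c\}.$$

Then $m\in\mathcal D$ and $\theta^*\notin\mathcal C$. Also $H(z,z')\ge h^*$ whenever $z\in\mathcal C$ and $z'\notin\mathcal C$.

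Take $\epsilon$ small, and consider a label $z\in\mathcal D$ observed at clock $\tau$. Three events could prevent a return to $\mathcal D$ within $\mathcal C$.

- An observation begun by clock $2\tau$ is overdue. This has probability $O(\tau^{-9})$.
- The labels leave $\mathcal C$ before returning to $z$. By (20), this has probability $O(\tau^{-1-c})$.
- The next $\lfloor\tau/T'\rfloor$ labels all lie in $\mathcal C\setminus\mathcal D$. Every $v$ in that set has $H(v,m)-L(v)<h_c$. By (21), the expected remaining stay in the set is at most $\tau^{1-c}$ from any history. Iterating Markov's inequality bounds the probability by $\exp(-\tau^{c'})$.

So, with probability $1-O(\tau^{-1-c})$, the labels return to $\mathcal D$ without leaving $\mathcal C$ and without an overdue observation. Successive returns are at least one clock unit apart. If we start late enough, the failure probabilities sum to less than one.

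As in the proof of Theorem 4.2(2), $\mathbb P(\hat\theta_s\in B_m)>0$ for all large $s$. With positive probability, the chain therefore visits $\bigcup_{z\in\mathcal C}B_z$ in every sufficiently late clock interval of length $T'$. The loss is bounded away from zero on that set.

If training were consistent, (18) would make the probability of such a visit in $[\tau_t,\tau_t+T']$ tend to zero. This contradiction completes the proof. ∎
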